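\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Search}{Search}

\allowdisplaybreaks[3]

\title{A posteriori error estimation and instance optimal space-time
discretization for reachable sets of nonlinear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle
\begin{abstract}
We prove a two-sided a posteriori estimate for the Hausdorff error of approximate
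reachable tubes of bounded Lipschitz differential inclusions with convex values.
It leads to a locally adaptive Euler scheme that is instance optimal:
up to constant factors in error and cost, it performs as well as the best dyadic
space-time mesh chosen with knowledge of the exact solution.
The factor in the error grows exponentially with the time horizon, and we show that
no deterministic algorithm can keep both factors subexponential.
\end{abstract}

\section{Introduction}

The reachable tube of a control system records, for every time, which states the
system can attain.
For nonlinear systems, it has to be computed numerically.
This can be done by local linearization \cite{Althoff}, by solving many optimal
control problems \cite{Baier,Riedl}, or by running a set-valued Euler scheme on a
grid \cite{Beyn}.
The last approach converges for all Lipschitz right-hand sides with convex values,
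but its grids are very large, so it matters where they are refined.

\medskip

Rieger and Wawryk \cite{RW} took up the question of an optimal space-time
discretization for Euler's method.
They vary the step-size and the grid width in time, guided by a greedy rule, and
they prove that this procedure terminates.
In \cite{RW2}, they combine it with the boundary tracking method from \cite{Rieger}.
Both papers steer the refinement by an a priori error bound, since, as pointed out
in \cite{RW}, no a posteriori estimate was available.
The difficulty is that a local error may or may not affect the reachable set.
It is harmless in the interior, but a region that looks like interior on a coarse
mesh can conceal a hole.

\medskip

The theory of adaptivity is further advanced in neighbouring fields.
Adaptive finite element methods converge with optimal rates \cite{BDD}, and some are
\emph{instance optimal} \cite{DKS}: for each individual problem, they match the best
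mesh up to constant factors in error and size.
For recent results of this kind on time stepping, see \cite{FGN,FN}.
In optimal control, there are a posteriori estimates for the spatial error of
discrete Bellman equations \cite{Gruene} and for the symplectic Euler method
\cite{Karlsson}.
In certified Lipschitz optimization, the number of function values needed for an
individual function is well understood \cite{BCG,HJL,Zhao}.
We know of no two-sided a posteriori estimate for the Hausdorff error of reachable
sets, and of no method for computing them that is known to be instance optimal with
respect to the true error.

\medskip

In this paper, we provide both.
We assume that the right-hand side is bounded, has compact convex values, and is
Lipschitz in time and state, with known constants.
The initial set is an arbitrary compact set.
The error is the largest Hausdorff distance over the entire interval $[0,T]$, and
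time is scaled so that the Lipschitz constant is one.

Our estimator is the distance between two enclosures that are built from the same
data with different blow-ups.
Theorem \ref{thm:estimator} shows that it is equivalent to the true error of the
larger one, up to a factor $4e^{6T}$.
It resembles the hierarchical estimators from \cite{Bank}, but it requires neither a
saturation assumption nor any regularity of the reachable sets.

A pointwise version of this comparison drives a fully discrete Euler scheme that
refines locally in space and time.
Given $\eps>0$, its error is at most $e^{26T}\eps$.
The cost of its mesh is at most $cT$ times that of the cheapest dyadic mesh whose
true error is at most $\eps$, see Theorem \ref{thm:main}.
When the cost is measured in grid points, a bound of the same type holds for all grid
points computed during the run, including those spent on finding the mesh.

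Theorem \ref{thm:all} removes the restriction to meshes.
It compares our scheme with an arbitrary deterministic algorithm that guarantees the
error $\eps/2$ for all time-dependent inclusions in our class.
On every right-hand side that satisfies the Lipschitz and speed bounds with a fixed
margin, our scheme needs at most $O(\log(1/\eps))$ times as many evaluations as that
algorithm.
For a single initial state, and in dimensions one and two, the factor is a constant.

\medskip

The constants are large, and we make no claim about practical performance.
Some exponential dependence on $T$ is inherent in the problem, however, as an example
in the final section shows.

\section{Notation}

All spaces $\R^k$ carry the max norm $|\cdot|$.
We write $B_a(x)$ for the closed ball of radius $a$ about $x$, and $B_a:=B_a(0)$.
The nonempty compact convex subsets of $\R^d$ form the set $\mc{KC}(\R^d)$, and
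$\dist_H$ is the Hausdorff distance of nonempty bounded sets.
We write $\#A$ for the cardinality of a set, $|I|$ for the Lebesgue measure of
$I\subset\R$, and $a_+:=\max\{a,0\}$.

Points in space-time are denoted by $\xi=(t,x)\in\R^n$, where $n:=d+1$.
A \emph{dyadic cube} is a set $Q=2^{-j}(i+[0,1)^n)$ with integers $j\ge0$ and
$i\in\Z^n$.
It has side $s_Q:=2^{-j}$, centre $c_Q$, and $2^n$ children.
For a curve $y:I\to\R^d$ and a function $w$ on $\R^n$, we abbreviate
\[
\int_Iw[y]:=\int_Iw(t,y(t))\,dt.
\]

\section{Error estimation on locally refined meshes}

We consider the differential inclusion
\begin{equation}\label{eq:ODI}
\dot x(t)\in F(t,x(t))\ \text{for a.e.}\ t\in(0,T),\qquad x(0)\in X_0,
\end{equation}
where $X_0\subset\R^d$ is nonempty and compact, $T\ge1$, and $F$ belongs to the class
\[
\mc F:=\{F:\R^n\to\mc{KC}(\R^d):\ F\text{ is $1$-Lipschitz},\ F(\xi)\subset B_1\
\forall\,\xi\in\R^n\}.
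\]
An autonomous inclusion with Lipschitz constant $L$ and speed bound $P$, as in
\cite{RW}, takes this form in the variables $Lt$ and $Lx/P$.
Thus our $T$ is the product of $L$ and the original horizon, and $T\ge1$ can be
arranged by increasing $L$.

For a bounded Lipschitz function $\sigma:\R^n\to[0,\infty)$, let $R^\sigma(t)$ be the
set reachable from $X_0$ at time $t$ with the right-hand side
$F+B_\sigma:\xi\mapsto F(\xi)+B_{\sigma(\xi)}$.
These sets are compact and depend continuously on $t$.
The reachable sets of \eqref{eq:ODI} are $R(t):=R^0(t)$.
The \emph{defect} of an absolutely continuous curve $y$ is the function
$t\mapsto\dist(\dot y(t),F(t,y(t)))$.

\medskip

We use Filippov's theorem \cite[Theorem 10.4.1]{AF} in the following form.
Let $G:\R^n\to\mc{KC}(\R^d)$ be bounded, continuous and $\Lambda$-Lipschitz in $x$,
and let $y$ be absolutely continuous on $[a,b]$.
Then for every initial value $x(a)$, the inclusion $\dot x\in G(t,x)$ has a solution
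with
\begin{equation}\label{eq:Filippov}
|x(t)-y(t)|\le e^{\Lambda(t-a)}|x(a)-y(a)|
+\int_a^te^{\Lambda(t-\tau)}\dist(\dot y(\tau),G(\tau,y(\tau)))\,d\tau
\end{equation}
on $[a,b]$.
The same holds backward in time.
In particular, every solution of $\dot x\in F(t,x)$, wherever it starts, satisfies
\begin{equation}\label{eq:growth}
\dist(x(t),R(t))\le e^T\dist(x(\tau),R(\tau))\qquad\forall\,0\le\tau\le t\le T.
\end{equation}

\begin{definition}
Let $\M_0$ be the set of dyadic unit cubes that meet the set
$[0,T]\times(X_0+B_{12T})$, and let $D$ be their union.
A \emph{mesh} $\M$ is a family of cubes obtained from $\M_0$ by finitely many
\emph{splittings}.
A splitting adds all children of a cube to the family and retains the cube itself.
The cubes that have not been split are the \emph{leaves} of $\M$.
For $\xi\in D$, let $\ell(\xi)$ be the side of the leaf containing $\xi$.
The \emph{mesh function} of $\M$ is
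\[
r(\xi):=\min\Big\{1,\ \min_{Q\in\M}\big(s_Q+\dist(\xi,Q)\big)\Big\},\qquad\xi\in\R^n.
\]
\end{definition}

The function $r$ is $1$-Lipschitz, satisfies $r\le\ell$ on $D$, and does not increase
under refinement.
We evaluate $F$ only at the centres of the cubes in $\M$.
If $r(\xi)<1$, we set $\hat F(\xi):=F(c_Q)$ for a cube $Q$ that attains the minimum,
with a fixed rule for ties.
Otherwise, we set $\hat F(\xi):=\{0\}$.
In both cases,
\begin{equation}\label{eq:Fhat}
\dist_H(\hat F(\xi),F(\xi))\le r(\xi).
\end{equation}

\begin{definition}
Let $R^-_\M(t)$ and $R_\M(t)$ be the sets reachable from $X_0$ with the right-hand
sides $\hat F+B_r$ and $\hat F+B_{4r}$, respectively.
The \emph{error} and the \emph{estimator} of $\M$ are
\[
E(\M):=\sup_{t\in[0,T]}\dist_H(R(t),R_\M(t)),\qquad
\eta(\M):=\sup_{t\in[0,T]}\dist_H(R^-_\M(t),R_\M(t)).
\]
For $q\ge0$, the \emph{cost} of a family $\mc U$ of cubes and the \emph{optimal cost}
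for the tolerance $\eps>0$ are
\[
C_q(\mc U):=\sum_{Q\in\mc U}s_Q^{-q},\qquad
\opt_q(\eps):=\min\{C_q(\M):E(\M)\le\eps\}.
\]
\end{definition}

The estimator depends on $F$ only through the values $F(c_Q)$.
By \eqref{eq:Fhat}, we have
\begin{equation}\label{eq:sandwich}
R(t)\subset R^-_\M(t)\subset R^{2r}(t)\subset R^{3r}(t)\subset R_\M(t)
\subset R^{5r}(t).
\end{equation}
In view of \eqref{eq:Filippov}, fine uniform meshes have small errors, so
$\opt_q(\eps)$ is finite.

\begin{remark}
The cost $C_0$ counts evaluations of $F$.
If the values of $F$ have dimension at most $d_F$, then an Euler scheme with step-size
of order $s$ and grid width of order $s^2$ has $O(s^{-d})$ grid points in a cube of
side $s$, each with $O(s^{-d_F})$ successors.
Hence $C_{d+d_F}$ is a local version of the cost in \cite{RW}, except that it counts
all grid points of a cube, whether they are reached or not.

A discretization from \cite{RW} with nodes $t_j$ and step-sizes $h_j$ corresponds to a
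mesh with $r\le h_j$ on the part of $D$ between $t_{j-1}$ and $t_j$.
By \eqref{eq:Filippov}, its error is at most $5\sum_je^{T-t_j}(e^{h_j}-1)h_j$, and
hence at most five times the a priori bound used there.
The minimum in $\opt_q$ also ranges over meshes that vary in space, and over meshes
whose accuracy is invisible to that bound.
\end{remark}

Filippov's theorem bounds the effect of a blow-up from above.
The next lemma bounds it from below.

\begin{lemma}\label{lem:ball}
Let $G$ be as in \eqref{eq:Filippov}, and let $\sigma\ge0$ be bounded, continuous and
$1$-Lipschitz in $x$.
Let $y$ solve $\dot y\in G(t,y)$ on $I=[a,b]$, and let
\[
|z-y(b)|\le e^{-(\Lambda+1)|I|}\int_I\sigma[y].
\]
Then a solution of $\dot x\in G(t,x)+B_{\sigma(t,x)}$ on $I$ leads from $y(a)$ to $z$.
\end{lemma}

\begin{proof}
Let $N(v):=\{v/|v|\}$ for $v\ne0$ and $N(0):=B_1$.
For almost every $t$, the map
\[
H(t,x):=\big(G(t,x)\cap B_{\Lambda|x-y(t)|}(\dot y(t))\big)+\sigma(t,x)N(x-y(t))
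\]
has values in $\mc{KC}(\R^d)$ and is upper semicontinuous in $x$.
It is also bounded and measurable in $t$.
Hence $\dot x\in H(t,x)$ has a solution on $I$ with $x(b)=z$, see
\cite[Section 5]{Deimling}.
If $x$ meets $y$, we follow first $y$ and then $x$, which proves the claim because
$H\subset G+B_\sigma$.
Otherwise, $u:=|x-y|$ is positive on $I$.
Applying a norming functional of $x-y$ to $\dot x-\dot y$, we find
\[
\dot u\ge\sigma(t,x)-\Lambda u\ge\sigma(t,y)-(\Lambda+1)u\quad\text{a.e.}
\]
As $u(a)>0$, this gives $u(b)>e^{-(\Lambda+1)|I|}\int_I\sigma[y]$, contrary to the
assumption.
\end{proof}

As a consequence, a point that is close to one enclosure and is missed by a larger
one must be close to the exact reachable set.

\begin{lemma}\label{lem:gap}
Let $r$ be a mesh function, let $\alpha>0$, and let $z\notin R^{(\alpha+1)r}(t)$.
Then
\[
\dist(z,R(t))\le\big(1+\alpha e^{(\alpha+3)T}\big)\dist(z,R^{\alpha r}(t)).
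\]
\end{lemma}

\begin{proof}
Let $y$ be a solution for $G:=F+B_{\alpha r}$ with $y(0)\in X_0$ and
$|z-y(t)|=a:=\dist(z,R^{\alpha r}(t))$.
Since $G$ is $(\alpha+1)$-Lipschitz and $z$ is not reachable with $G+B_r$,
Lemma \ref{lem:ball} gives $\int_0^tr[y]\le e^{(\alpha+2)T}a$.
The defect of $y$ is at most $\alpha r$, so \eqref{eq:Filippov} yields
$\dist(y(t),R(t))\le\alpha e^{(\alpha+3)T}a$.
\end{proof}

This says nothing about a hole that both enclosures have filled.
We deal with such a hole by tracing it back to a time at which it was still visible.

\begin{theorem}\label{thm:estimator}
For every $F\in\mc F$ and every mesh $\M$, we have
\[
\eta(\M)\le E(\M)\le4e^{6T}\eta(\M).
\]
\end{theorem}

\begin{proof}
Write $\eta:=\eta(\M)$.
The first inequality follows from \eqref{eq:sandwich}, and so does
\begin{equation}\label{eq:eta}
R^{3r}(t)\subset R_\M(t)\subset R^{2r}(t)+B_\eta\qquad\forall\,t\in[0,T].
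\end{equation}
Let $a>\eta$ and $z\in R^{2r}(t)$, and let $x$ be any solution of
$\dot x\in F(\tau,x)$ on $[0,t]$ with $x(t)=z$.
The function $\varphi(\tau):=\dist(x(\tau),R^{2r}(\tau))$ is continuous, and
$\varphi(t)=0$.
If $\varphi(0)\le a$, then $\dist(z,R(t))\le e^Ta$ by \eqref{eq:growth}.
Otherwise, there is a $\tau$ with $\varphi(\tau)=a$.
Then $x(\tau)\notin R^{3r}(\tau)$ by \eqref{eq:eta}, so Lemma \ref{lem:gap} with
$\alpha=2$ and \eqref{eq:growth} give
\[
\dist(z,R(t))\le e^T(1+2e^{5T})a.
\]
Letting $a\searrow\eta$ and using \eqref{eq:eta} again, we obtain
$E(\M)\le(1+e^T+2e^{6T})\eta$.
\end{proof}

\section{Euler's method with locally refined discretization}\label{sec:Euler}

We now describe a fully discrete procedure $\Search(t,z,\beta,X)$.
It looks for an Euler polygon that leads from a compact set $X$ to the point $z$ at
time $t$, with a blow-up governed by $\beta\in[0,9]$.
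For $t=0$, it checks whether $z\in X$.
For $t>0$, it works backward in time.

\medskip

A \emph{node} is a triple $(t,x,g)$ with $t\in(0,T]$.
Either $g=0$, and we speak of a \emph{start node}, or $g$ is a power of two,
$t\in g\Z$ and $x\in g^2\Z^d$.
The \emph{step-size} of the node on the current mesh is the power of two $h$ with
\begin{equation}\label{eq:step}
h\le2^{-9}r(t,x)<2h.
\end{equation}
Its Euler step is given by
\begin{equation}\label{eq:Euler}
t':=\big(h\lfloor t/h\rfloor-h\big)_+,\qquad
Y:=x-(t-t')\big(\hat F(t,x)+B_{(\beta+2)r(t,x)}\big).
\end{equation}
We have $t-t'<2h$, and $t-t'\ge h$ unless $t'=0$.
If $t'>0$, the \emph{predecessors} of the node are the nodes $(t',x',h)$ with
$x'\in Y\cap h^2\Z^d$.

The procedure runs a depth-first search through predecessors, beginning at $(t,z,0)$.
At a node with $t'=0$, it tests whether $Y$ meets $X$.
If so, the search \emph{succeeds} and returns the polygon that starts at a point of
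$Y\cap X$ and passes through the nodes on the current search path.
If not, the node is marked as \emph{dead}.
A node with $t'>0$ is marked as dead when all its predecessors are dead.
The search does not descend into dead nodes, and it \emph{fails} when the start node
is dead.

The mesh may be refined between two calls.
All marks are nevertheless kept for later calls with the same $\beta$ and $X$.
The list of predecessors of a node is generated when the node is first visited with
step-size $h$.
It is reused for as long as the step-size remains $h$, together with a pointer to its
first entry not yet found dead.
This is the bookkeeping familiar from Dinic's algorithm \cite{Dinic}.

\begin{lemma}\label{lem:search}
Let $r$ be the mesh function at the time of a call of $\Search(t,z,\beta,X)$.
\begin{itemize}
\item[i)] If $z$ is reachable from $X$ at time $t$ with the right-hand side
$F+B_{\beta r}$, then the search succeeds.
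\item[ii)] A returned polygon $y$ satisfies $y(0)\in X$, $y(t)=z$ and $|\dot y|\le12$,
and its defect is at most $(2\beta+8)r(\tau,y(\tau))$ for a.e.\ $\tau$.
\item[iii)] A node $(\tau,x,g)$ with $g>0$ is only visited with the step-sizes $g/2$,
$g$ and $2g$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider a visit to any node $(t,x,g)$ with step-size $h$.
Let $r_0$ and $\hat F_0$ be the values of $r(t,x)$ and $\hat F(t,x)$ with which its
step \eqref{eq:Euler} was computed, and let $r_1$ be the current value of $r(t,x)$.
Both $r_0$ and $r_1$ satisfy \eqref{eq:step}, so $r_1\le r_0<2r_1$.
The velocities in the step have norm at most $1+(\beta+2)\le12$.
Hence every point $\xi$ on the graph of the step satisfies
\begin{equation}\label{eq:near}
|\xi-(t,x)|\le24h\le\tfrac{r_1}{21},\qquad
\tfrac{20}{21}r_1\le r(\xi)\le\tfrac{22}{21}r_1.
\end{equation}
Applied to the predecessors, this proves iii).
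By \eqref{eq:Fhat}, the defect at $\xi$ is at most
\[
(\beta+3)r_0+\tfrac{r_1}{21}\le\big(2\beta+6+\tfrac1{21}\big)\tfrac{21}{20}r(\xi)
\le(2\beta+8)r(\xi),
\]
which proves ii).

To prove i), we show by induction over the markings that no solution $y$ for
$F+B_{\beta r}$ with $y(0)\in X$ satisfies $|y(t)-x|\le g^2/2$ at a dead node
$(t,x,g)$.
This property survives refinement, because $r$ does not increase.
Suppose that a node is about to be marked and that such a solution exists.
We have $|\dot y|\le10$, and $g\le2h$ by iii).
Therefore the graph of $y$ over $[t',t]$ stays within $20h+2h^2\le r_0/21$ of $(t,x)$.
Since $(1+\beta)/21\le1/2$ and $\hat F_0$ is convex, it follows that
\[
\frac{y(t)-y(t')}{t-t'}\in\hat F_0+B_{(\beta+3/2)r_0}.
\]
If $t'>0$, let $x'\in h^2\Z^d$ be nearest to $y(t')$.
Replacing $y(t)$ and $y(t')$ with $x$ and $x'$ changes the quotient by at most
$(g^2+h^2)/(2h)\le3h$.
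If $t'=0$, let $x':=y(0)$.
Then the quotient changes by at most $g^2/(2t)\le h$, because $t\ge g$.
As $3h\le r_0/2$, we have $x'\in Y$ in both cases.
In the first case, the predecessor $(t',x',h)$ is not dead by the induction hypothesis.
In the second, $Y$ meets $X$.
Either way, the node is not marked.
\end{proof}

\section{Optimal space-time discretization}

Algorithm \ref{alg} advances in time and classifies the points of a grid of width
$\eps$.
It accepts a point if the scheme with the small blow-up reaches it.
Otherwise, it refines the mesh until the scheme with the large blow-up misses the
point as well.
The polygons found in line \ref{line:while} are called \emph{witnesses}.

Splitting every leaf that a witness meets would be wasteful, since most of them may
be fine enough already.
Instead, we divide the domain $[0,t]$ of a witness $y$ into $\lceil t\rceil$ intervals
of equal length, which we call its \emph{windows}.
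A window has length at most $1$, and it has length at least $1/2$ unless it is all of
$[0,t]$.
In each window, a leaf $Q$ receives a share proportional to its contribution to the
local error.
Its total share is
\begin{equation}\label{eq:share}
a_Q:=\sum_{\text{windows }I}\frac{s_Q\,|\{\tau\in I:(\tau,y(\tau))\in Q\}|}
{\int_I\ell[y]}\quad\text{if }s_Q>\frac{\delta}{2400},
\end{equation}
and $a_Q:=0$ for smaller leaves, where $\delta:=\eps e^{-2T}$.
The shares are paid into accounts $b_Q$, and a leaf is split when its account reaches
its cost.

\begin{algorithm}[ht]
\KwIn{Tolerance $\eps\in(0,\frac1{32}]$, exponent $q\ge0$.}
\KwOut{Mesh $\M$, sets $\hat R(k)\subset\eps\Z^d$, $k=0,\ldots,K$.}
$\M\gets\M_0$; $K\gets\lceil T/\eps\rceil$; all accounts $b_Q$ start at $0$\;
\For{$k\gets0$ \KwTo $K$}{
$t_k\gets kT/K$; $\hat R(k)\gets\emptyset$\;
\For{$z\in\eps\Z^d\cap(X_0+B_{10T})$}{
\eIf{$\Search(t_k,z,0,X_0+B_{2\eps e^T})$ succeeds}{
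$\hat R(k)\gets\hat R(k)\cup\{z\}$\;}{
\While{$\Search(t_k,z,9,X_0)$ returns a polygon $y$\label{line:while}}{
compute the shares $a_Q$ of $y$ from \eqref{eq:share}\;
$\zeta\gets\min\{(s_Q^{-q}-b_Q)/a_Q:\ Q\text{ is a leaf},\ a_Q>0\}$\;
$b_Q\gets b_Q+\zeta a_Q$ for all leaves $Q$\;
split all leaves $Q$ with $b_Q=s_Q^{-q}$\;}}}}
\caption{Locally adaptive Euler scheme}\label{alg}
\end{algorithm}

\begin{remark}
Refinement along spurious trajectories is the principle of counterexample-guided
abstraction refinement \cite{CEGAR}.
The accounts follow the pricing method of Bar-Yehuda and Even \cite{BYE} for covering
problems.
With equal shares, the loss in that method would be the number of leaves met by a
witness.
The shares \eqref{eq:share} reduce it to the order of the number of windows.
\end{remark}

If $\dist(z,R(t_k))\le2\eps$, then Filippov's theorem, applied backward in time, shows
that $z$ is reachable with $F$ from $X_0+B_{2\eps e^T}$.
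By Lemma \ref{lem:search}, we conclude that
\begin{equation}\label{eq:accept}
z\in\eps\Z^d,\quad\dist(z,R(t_k))\le2\eps\quad\Longrightarrow\quad z\in\hat R(k).
\end{equation}
Hence every witness $y:[0,t]\to\R^d$ satisfies $\dist(y(t),R(t))>2\eps$, and in
particular $t>0$.
By the same lemma, its defect is at most $26r\le26\ell$, and its graph lies in
\[
\Gamma:=\{(\tau,x):0\le\tau\le T,\ \dist(x,X_0)\le12\tau\}\subset D.
\]

We compare the algorithm with its competitors through the following notion.

\begin{definition}
A $1$-Lipschitz function $\sigma:\R^n\to[0,1]$ is \emph{admissible} if
$R^\sigma(t)\subset R(t)+B_\eps$ for all $t\in[0,T]$.
We then write
\[
\bar\sigma(t,x):=\sigma(t,x)+\delta+(\sqrt\delta-t_+)_+.
\]
\end{definition}

By \eqref{eq:sandwich}, the mesh function of any mesh with error at most $\eps$ is
admissible.
The next lemma shows that every witness passes through a place where the current mesh
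is too coarse in comparison.

\begin{lemma}\label{lem:window}
Let $\sigma$ be admissible.
\begin{itemize}
\item[i)] Every witness $y$ has a window $I$ with
$\int_I\bar\sigma[y]<600\int_I\ell[y]$.
\item[ii)] Some solution $x$ of \eqref{eq:ODI} satisfies $\int_0^1\sigma[x]\le e^2\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that i) fails for $y:[0,t]\to\R^d$.
Let $I=[a,b]$ be a window, and let $\Delta$ be the integral of the defect of $y$
over $I$.
Then $\Delta\le26\int_I\ell[y]$, and hence $\int_I\bar\sigma[y]\ge23\Delta$.
By \eqref{eq:Filippov}, there is a solution $x$ for $F$ with $x(a)=y(a)$ and
$|x-y|\le e\Delta$ on $I$.
It satisfies
\[
\int_I\bar\sigma[x]\ge(23-e)\Delta\ge e^3\Delta\ge e^2|y(b)-x(b)|.
\]
By Lemma \ref{lem:ball}, a solution for $F+B_{\bar\sigma}$ leads from $y(a)$ exactly to
$y(b)$.
Concatenating these solutions over all windows, we find $y(t)\in R^{\bar\sigma}(t)$.
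Now \eqref{eq:Filippov} for the $2$-Lipschitz map $F+B_\sigma$ gives
\[
\dist(y(t),R^\sigma(t))\le\int_0^te^{2(t-\tau)}\big(\delta+(\sqrt\delta-\tau)_+\big)d\tau
\le e^{2T}\delta=\eps.
\]
Thus $\dist(y(t),R(t))\le2\eps$, which is impossible for a witness.

For ii), let $x$ maximize the first coordinate of $x(1)$.
By Lemma \ref{lem:ball}, the set $R^\sigma(1)$ contains the ball of radius
$e^{-2}\int_0^1\sigma[x]$ about $x(1)$.
By admissibility, this radius is at most $\eps$.
\end{proof}

Next, we turn the existence of one such window into a bound for the entire mesh.

\begin{proposition}\label{prop:accounts}
Algorithm \ref{alg} is well-defined and terminates.
Let $w:\Gamma\to[\delta,\infty)$ be a Borel function such that every witness $y$ has a
window $I$ with
\begin{equation}\label{eq:w}
\int_Iw[y]<1200\int_I\ell[y],
\end{equation}
and let $\mc U(w)$ be the family of dyadic cubes $Q$ that contain a point
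$\xi\in\Gamma$ with $w(\xi)<2400s_Q$.
Then the final mesh satisfies
\[
C_q(\M)\le\#\M_0+2^{n+q+1}\lceil T\rceil\,C_q(\mc U(w)).
\]
\end{proposition}

\begin{proof}
Consider a window with \eqref{eq:w}.
The times at which $\ell\le w/2400$ along $y$ contribute less than half of
$\int_I\ell[y]$.
At all other times, the leaf containing $(\tau,y(\tau))$ belongs to $\mc U(w)$, and
its side exceeds $\delta/2400$.
Therefore
\begin{equation}\label{eq:half}
\sum_{Q\in\mc U(w)}a_Q\ge\frac12,\qquad\sum_Qa_Q\le\lceil T\rceil,
\end{equation}
where both sums run over leaves.

The function $\sigma=0$ is admissible, so by Lemma \ref{lem:window} there exists a
function $w$ as in the statement.
Hence some share is positive, and $\zeta$ is well-defined.
Every pass through the while loop splits a cube in $D$ whose side exceeds
$\delta/2400$.
There are finitely many of these, so the algorithm terminates.

Let $Z$ be the sum of all values taken by $\zeta$.
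No account $b_Q$ exceeds $s_Q^{-q}$, so \eqref{eq:half} gives $Z/2\le C_q(\mc U(w))$.
The accounts of the split cubes are full, so their costs add up to at most
$\lceil T\rceil Z$.
Finally, splitting $Q$ increases the cost of the mesh by $2^{n+q}s_Q^{-q}$.
\end{proof}

Now we prove that Algorithm \ref{alg} is instance optimal.
As in \cite{RW}, we measure the work by the number of grid points, and we disregard
the administration of the data structures.

\begin{theorem}\label{thm:main}
Let $F\in\mc F$, $\eps\in(0,\frac1{32}]$ and $q\ge0$.
Then Algorithm \ref{alg} has the following properties.
\begin{itemize}
\item[i)] For all $k$ and all $t\in[0,T]$ with $|t-t_k|\le\eps$, we have
\[
\dist_H(R(t),\hat R(k))\le e^{26T}\eps.
\]
\item[ii)] With a constant $c$ depending only on $d$ and $q$, the final mesh satisfies
\[
C_q(\M)\le c\,T\opt_q(\eps).
\]
\item[iii)] Let the values of $F$ have dimension at most $d_F\in\{1,\ldots,d\}$, and
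let $q=d+d_F$.
Then the number of nodes generated or visited in the entire run, counted with
repetitions, is at most $C\opt_q(\eps)$, where $C$ depends only on $d$, $T$ and
$\diam X_0$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1:} The error.

\medskip

By \eqref{eq:accept}, we have $R(t_k)\subset\hat R(k)+B_\eps$.
Conversely, let $z\in\hat R(k)$, and let $x$ be a solution for $F$ on $[0,t_k]$ with
$x(t_k)=z$.
For $i\le k$, let $z_i\in\eps\Z^d$ be nearest to $x(t_i)$, so that $z_k=z$.
If $z_0\in\hat R(0)$, then $\dist(x(0),X_0)\le3\eps e^T$, and \eqref{eq:growth} gives
$\dist(z,R(t_k))\le3e^{2T}\eps$.

Otherwise, there is an $i<k$ with $z_i\notin\hat R(i)$ and $z_{i+1}\in\hat R(i+1)$.
Let $r$ be the mesh function after time level $i$ has been processed.
Then $z_i\notin R^{9r}(t_i)$.
Indeed, either $z_i\notin X_0+B_{10T}$, or the search in line \ref{line:while} failed
for a mesh function that is at least $r$.
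Since $z_{i+1}$ was accepted later, Lemma \ref{lem:search} provides a polygon $y$ from
$X_0+B_{2\eps e^T}$ to $y(t_{i+1})=z_{i+1}$ with defect at most $8r$.
We have $|y(t_i)-z_i|\le12\eps+|z_{i+1}-z_i|\le14\eps$.
Applying \eqref{eq:Filippov} to the $9$-Lipschitz map $F+B_{8r}$, we obtain
\[
\dist(z_i,R^{8r}(t_i))\le14\eps+2e^{10T}\eps\le3e^{10T}\eps.
\]
Lemma \ref{lem:gap} with $\alpha=8$ gives $\dist(z_i,R(t_i))\le27e^{21T}\eps$, and
\eqref{eq:growth} gives $\dist(z,R(t_k))\le28e^{22T}\eps$.
Since $R(\cdot)$ is $1$-Lipschitz and $29<e^4$, statement i) follows.

\medskip

\noindent\textbf{Step 2:} The cost of the mesh.

\medskip

Let $\M^*$ attain $\opt_q(\eps)$, and let $\sigma$ be its mesh function.
By Lemma \ref{lem:window}, we may use $w=\bar\sigma$ in
Proposition \ref{prop:accounts}.
For every $Q\in\mc U(w)$, there is an $A\in\M^*$ with
\[
s_A=\min\{1,2^{12}s_Q\}\quad\text{and}\quad\dist(\xi,A)<2400s_Q\ \text{for some }\xi\in Q.
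\]
If $2400s_Q>1$, this is the unit cube containing $Q$.
If not, we have $\sigma(\xi)<2400s_Q\le1$ for some $\xi\in Q$.
We then take a cube of $\M^*$ that attains $\sigma(\xi)$, and let $A$ be the dyadic cube
of the required side containing it.
The number of cubes $Q$ associated with a given $A$ is bounded in terms of $d$, and
each satisfies $s_Q^{-q}\le2^{12q}s_A^{-q}$.
Hence $C_q(\mc U(w))\le c\,C_q(\M^*)$.
Since $\#\M_0\le C_q(\M^*)$, statement ii) follows.

\medskip

\noindent\textbf{Step 3:} The work.

\medskip

Here $C$ denotes varying constants as in iii).
All cubes have sides greater than $\delta/4800$, so all step-sizes are at least
$\eps/C$.
There are at most $C\eps^{-n}$ pairs $(k,z)$ and at most $C\eps^{-n}$ splittings, and
hence at most $C\eps^{-n}$ searches.
Every move to a predecessor either belongs to a returned polygon or results in the
advance of a pointer.
A polygon has at most $C/\eps$ edges.
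So the work is bounded by $C\eps^{-(d+2)}$ plus a multiple of the total length of all
lists.

By \eqref{eq:step}, the set $Y$ in \eqref{eq:Euler} is an $O(h^2)$-neighbourhood of a
convex set of diameter $O(h)$ and dimension at most $d_F$.
A list with step-size $h$ therefore has at most $Ch^{-d_F}$ entries.
Summing over the dyadic values of $h$, we see that the lists of the start nodes have
total length at most $C\eps^{-n-d_F}=C\eps^{-(q+1)}$.

Any other visited node $(t,x,g)$ has at most three lists for each of the two types of
search, and each has length at most $Cg^{-d_F}$.
All nodes satisfy $x\in X_0+B_{22T}$, so at most $C$ of them have $g\ge2^{-11}$.
If $g<2^{-11}$, then \eqref{eq:step} and \eqref{eq:near} give $r(t,x)<2^{11}g<1$, also
for the final mesh.
Hence $(t,x)$ lies within distance $s_Q$ of a cube $Q\in\M$ with $s_Q=2^{11}g$.
Each $Q$ accounts for at most $Cs_Q^{-d}$ such nodes.
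Altogether, the work is at most
\[
C\big(C_q(\M)+\eps^{-(q+1)}\big).
\]

It remains to bound $\eps^{-(q+1)}$.
Let $s$ be the power of two with $16\eps\le s<32\eps\le1$.
For the solution $x$ from Lemma \ref{lem:window} ii), we have $\sigma(t,x(t))<s$ on a
set of times of measure at least $1/2$.
At each of these times, $(t,x(t))$ is within distance $s$ of a cube of $\M^*$ with
side $s$.
One cube serves a set of times of measure at most $3s$, so there are at least $1/(6s)$
such cubes.
Thus $\opt_q(\eps)\ge\frac16(32\eps)^{-(q+1)}$, and iii) follows from ii).
\end{proof}

\begin{remark}
The algorithm finds the benefit of refining only near the boundary by itself.
Suppose that the set $\{(t,x):t\in[0,T],\ x\in\partial R(t)\}$ meets $O(s^{-b})$ dyadic
cubes of side $s$, where $b>0$.
Split all cubes that meet this set until their sides are at most $s_0:=\eps e^{-6T}$.
Then $r(t,x)\le s_0+\dist(x,R(t))$ for $x\notin R(t)$.
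Consider a solution for $F+B_{5r}$ after its last contact with the reachable tube.
By \eqref{eq:Filippov} and Gronwall's inequality, its distance from $R(t)$ is at most
$s_0e^{6T}=\eps$.
Hence $\opt_q(\eps)=O(\eps^{-b-q})$.
For a tube with piecewise smooth boundary we have $b=d$, whereas a uniform mesh of
width $\eps$ has a cost of order $\eps^{-d-1-q}$.
\end{remark}

\section{Comparison with arbitrary algorithms}

Fix $X_0$ and $T$.
By an \emph{algorithm with guarantee} $a>0$, we mean a deterministic procedure that
evaluates the right-hand side at finitely many adaptively chosen points and returns a
family of sets.
For every right-hand side in $\mc F$ and every $t\in[0,T]$, the set returned for time
$t$ must be within Hausdorff distance $a$ of the reachable set.
The procedure may use any set representation and any amount of computation, and it may
be tailored to one particular $F$.

The set $S\subset\R^n$ of its evaluation points need not resemble a mesh.
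Refining dyadically towards each point of $S$ costs a logarithmic factor.
However, witnesses move forward in time, so an isolated point has little influence on
them.
This is captured by the function
\[
\mu(t,x):=\sup_{0<\rho<\min\{1,t\}}\frac{\rho}{1+\#(S\cap B_\rho(t,x))},\qquad
\mu(0,x):=0.
\]

\begin{lemma}\label{lem:maximal}
Let $S\subset\R^n$ be finite, and let $f:=\min\{1,\dist(\cdot,S)\}$.
Then $\int_I\mu[y]\le960\int_If[y]$ for every witness $y$ and each of its windows $I$.
\end{lemma}

\begin{proof}
Let $\gamma(\tau):=(\tau,y(\tau))$, and suppose that $\mu(\gamma(\tau))>a>0$ for some
$\tau\in I$.
Then there is a $\rho<\min\{1,\tau\}\le2|I|$ such that
$k:=\#(S\cap B_\rho(\gamma(\tau)))$ satisfies $(1+k)a<\rho$.
Choose an interval $J$ with $\tau\in J\subset I$ and $|J|=\rho/24$.
As $\gamma$ is $12$-Lipschitz, the points of $S$ outside $B_\rho(\gamma(\tau))$ have
distance at least $\rho/2$ from $\gamma(J)$.
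The times within $a/96$ of the time coordinate of one of the other $k$ points have
measure at most $ka/48<|J|/2$.
Hence $f\circ\gamma\ge a/96$ on at least half of $J$.
By Vitali's covering lemma, we can select disjoint intervals of this kind whose
fivefold enlargements cover all such $\tau$.
Therefore
\[
|\{\tau\in I:\mu(\gamma(\tau))>a\}|\le10\,|\{\tau\in I:f(\gamma(\tau))\ge a/96\}|,
\]
and integration over $a$ completes the proof.
\end{proof}

Away from the initial time, the function $\mu$ can be resolved with $O(\#S)$ cubes.
The proof uses randomly shifted dyadic grids, a standard device in harmonic analysis,
see \cite{NTV}.

\begin{lemma}\label{lem:count}
Let $S\subset\R^n$ be finite, let $H\ge1$, and let $H'\ge32nH$ be a power of two.
Let $\mc V$ be a finite family of dyadic cubes such that every $Q\in\mc V$ satisfies
$H's_Q\le1$ and contains a point $\xi=(t,x)$ with $t\ge2H's_Q$ and $\mu(\xi)<Hs_Q$.
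Then $\#\mc V\le8(H'+1)^n\,\#S$.
\end{lemma}

\begin{proof}
Translate all dyadic cubes by a vector that is uniformly distributed in $[0,1)^n$.
We call a translated cube $A$ \emph{late} if $A\subset[s_A,\infty)\times\R^d$.
We call a late cube $A_0$ \emph{rich} if
\[
\#(S\cap A)\ge(s_A/s_{A_0})^{1/2}\quad\text{for all late }A\supset A_0,
\text{ including }A=A_0.
\]
There are at most $4\#S$ rich cubes.
To see this, take any finite collection of them, and let each distribute a unit mass
equally among the points of $S$ it contains.
The cubes of the collection that contain a given point are nested.
Since the smallest is rich, the point receives at most $\sum_{i\ge0}2^{-i/2}<4$.

Now fix $Q\in\mc V$ and its point $\xi$.
For all $i\ge0$ with $2^iH's_Q\le1$, let $A_i$ be the translated cube of side
$2^iH's_Q$ that contains $\xi$, and let $\rho_i:=2^{1+i/2}Hs_Q$.
The probability that $B_{\rho_i}(\xi)\not\subset A_i$ for some $i$ is at most
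\[
\sum_i\frac{2n\rho_i}{s_{A_i}}\le\frac{4nH}{H'}\sum_{i\ge0}2^{-i/2}\le\frac12.
\]
Suppose that this event does not occur.
The cube $A_0$ is late because $t\ge2s_{A_0}$.
If $A_i$ is late, then $\rho_i<s_{A_i}\le\min\{1,t\}$, and $\mu(\xi)<Hs_Q$ implies
\[
\#(S\cap A_i)\ge\frac{\rho_i}{Hs_Q}-1\ge2^{i/2}.
\]
So $A_0$ is rich.
It follows that for some translation, at least half of the cubes $Q\in\mc V$ meet a
rich cube of side $H's_Q$.
Each rich cube arises in this way from at most $(H'+1)^n$ cubes $Q$.
\end{proof}

We can now compare Algorithm \ref{alg} with any competitor.
As in the lower bounds for certified optimization in \cite{BCG}, we need a margin
between the constants of $F$ and those of the class, which leaves room to perturb $F$
between the evaluation points.

\begin{theorem}\label{thm:all}
Let $\theta\in(0,1)$ and $\eps\in(0,\frac1{32}]$, and let $F\in\mc F$ be
$\theta$-Lipschitz with values in $B_\theta$.
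Suppose that some algorithm with guarantee $\eps/2$ evaluates $F$ at $N$ points.
Then Algorithm \ref{alg} with $q=0$, whose error is at most $e^{26T}\eps$, evaluates
$F$ at no more than
\[
C\min\big\{(N+1)\log(1/\eps),\ N+\eps^{-d/2}\big\}
\]
points, where $C$ depends only on $d$, $\theta$, $T$ and $\diam X_0$.
If $X_0$ is a single point, or if $d\le2$, it evaluates $F$ at no more than $C(N+1)$
points.
\end{theorem}

\begin{proof}
Let $S$ be the set of evaluation points of the competitor, let $f$ be as in
Lemma \ref{lem:maximal}, and let $\sigma:=(1-\theta)f$.
The map $F+B_\sigma$ belongs to $\mc F$ and agrees with $F$ on $S$.
The competitor returns the same sets for both maps, so $\sigma$ is admissible.
By Lemmas \ref{lem:window} and \ref{lem:maximal}, the function
\[
w:=\bar\sigma+\frac{1-\theta}{960}\,\mu
\]
satisfies \eqref{eq:w}.
By Proposition \ref{prop:accounts}, it suffices to bound $\#\mc U(w)$.

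Let $H:=2400\cdot960/(1-\theta)$, and let $H'$ be the least power of two with
$H'\ge32nH$.
Every $Q\in\mc U(w)$ contains a point $\xi=(t,x)\in\Gamma$ at which $f(\xi)$, $\mu(\xi)$
and $\sqrt\delta-t$ are all less than $Hs_Q$.
Put $s':=H's_Q$.
At most $C$ cubes have $s'>1$.
By Lemma \ref{lem:count}, at most $CN$ cubes have $s'\le1$ and $t\ge2s'$.
For the remaining cubes, we have $s'\le1$ and $t<2s'$, and hence
\[
s'>\sqrt\delta/3,\qquad\dist(\xi,S)<s',\qquad\dist(\xi,\{0\}\times X_0)<24s'.
\]
The first inequality leaves at most $C\log(1/\eps)$ values of $s'$.
For each of them, the second allows at most $CN$ cubes.
The third allows at most $C(s')^{-d}$ cubes, and at most $C$ if $X_0$ is a point.
Summation over $s'$ proves the first claim, and it gives the bound
$C(N+\log(1/\eps))$ for a single initial state.

Finally, at least half of the times in $[0,1]$ differ by at least $1/(4N+4)$ from the
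time coordinates of all points in $S$.
Hence Lemma \ref{lem:window} ii) yields $(1-\theta)/(8N+8)\le e^2\eps$.
So $1/\eps\le C(N+1)$, which implies the second claim.
\end{proof}

\section{Dependence on the time horizon}

The following example shows that the factor in Theorem \ref{thm:estimator} must grow
exponentially in $T$, whatever estimator is used.
With $\eps=2^{1-m}$, it also shows that no deterministic algorithm satisfies
statements i) and ii) of Theorem \ref{thm:main}, with the number of its evaluations in
place of $C_0(\M)$, with two factors that are both subexponential in $T$.

\begin{theorem}\label{thm:lower}
Let $d=2$, $X_0=[0,1]\times\{0\}$ and $T=140m$, where $m$ is a sufficiently large
integer.
\begin{itemize}
\item[i)] Let $\tilde\eta$ be any function of the mesh and of the values $F(c_Q)$,
$Q\in\M$, such that $\tilde\eta\le E\le C\tilde\eta$ for all $F\in\mc F$ and all
meshes.
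Then $C\ge2^{m-2}$.
\item[ii)] For every algorithm with guarantee $1/5$, there is an $F\in\mc F$ on which
it uses at least $2^{24m-1}$ evaluations, although $\opt_0(2^{1-m})\le2^{22m}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $a:=2^{-m}$, $s:=2^{-7m}$, $\omega:=2^{-24m}$ and $T_1:=136m$.
Let $\chi$ be the projection of $\R$ onto $[0,1]$, and let
$\psi(t):=\min\{1,a+(t-T_1)_+\}$.
For each of the $2^{24m-1}$ values $p\in\{\omega,3\omega,\ldots,1-\omega\}$, define
\begin{align*}
F_p(t,x)&:=[-\chi(x_1),1-\chi(x_1)]\times[0,g_p(t,x)],\\
g_p(t,x)&:=\tfrac14(\omega-|x_1-p|)_++\tfrac14\big(\min\{x_2,\psi(t)-x_2\}\big)_+.
\end{align*}
Define $F_*$ in the same way, but without the first term of $g_p$.
All these maps belong to $\mc F$, and $F_p$ differs from $F_*$ only in the slab
$|x_1-p|<\omega$.
The slabs are disjoint.
For $F_*$, we have $R(t)=X_0$ for all $t$.

\medskip

\noindent\textbf{Step 1:} The reachable sets of $F_p$.

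\medskip

A solution that rests at $x_1=p$ for one time unit can reach $x_2=\omega/4$.
With $\dot x_2=\frac14\min\{x_2,a-x_2\}$, it then reaches $x_2=a-\omega$ within time
$8\ln(1/\omega)\le T_1-1$, and $x_2$ can be stopped at any value on the way.
Meanwhile, $\dot x_1=u-x_1$ brings $x_1$ within $\omega$ of any $u\in[0,1]$.
Hence
\[
\Pi:=[0,1]\times[0,a]\subset R(T_1)+B_\omega.
\]
After time $T_1+1$, we have $\psi=1$, and $\dot x_2=x_2/4$ leads from $a/2$ to $1/2$ in
time $4\ln(1/a)\le4m-1$.
So $R(T)$ contains a point with $x_2=1/2$.

\medskip

\noindent\textbf{Step 2:} A small mesh is accurate for every $F_p$.

\medskip

Let $\M^*$ be the mesh whose leaves all have side $s$.
It has $O(T^32^{21m})$ cubes, so $\#\M^*\le2^{22m}$ for large $m$.
By \eqref{eq:sandwich}, it suffices to consider a solution $y$ for $F_p+B_{5s}$ with
$y(0)\in X_0$.
Up to time $T_1$, each coordinate of $y$ moves away from the corresponding side of
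$\Pi$ with speed at most $6s$, so $\dist(y(t),\Pi)\le6sT$.
As $X_0\subset R(t)$, this gives $\dist(y(t),R(t))\le a+6sT$ for $t\le T_1$.
For $t\ge T_1$, Step 1 and \eqref{eq:Filippov} give
\[
\dist(y(t),R(t))\le e^{4m}(6sT+\omega+5s).
\]
Since $e^4<2^6$, both bounds are at most $2a$ for large $m$.
Thus $E(\M^*)\le2^{1-m}$.

\medskip

\noindent\textbf{Step 3:} The maps $F_p$ are hard to distinguish from $F_*$.

\medskip

There are more slabs than cubes in $\M^*$, so some $F_p$ agrees with $F_*$ at all
centres.
The two maps then have the same value of $\tilde\eta$ and the same sets $R_{\M^*}(t)$.
By Step 1, the set $R_{\M^*}(T)$ contains a point with $x_2=1/2$.
So the error is at least $1/2$ for $F_*$ and at most $2^{1-m}$ for $F_p$, which
proves i).

When an algorithm with guarantee $1/5$ is applied to $F_*$, it must evaluate in every
slab.
Otherwise, it would return the same sets for some $F_p$, contrary to Step 1.
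Let $p$ belong to the slab that is the last to receive its first evaluation.
The runs on $F_*$ and $F_p$ agree up to that evaluation, so the run on $F_p$ also
visits every slab.
Together with Step 2, this proves ii).
\end{proof}

\end{document}
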